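# Sharing Discrete Gaussian Noise Between Two Servers with Constant Amortized Communication from Random String OT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wei et al. (CCS 2023) sample discrete Gaussian noise between two servers with $O(\psi\log(\psi\sigma))$ AND gates per sample. Here $\sigma\ge1$ is the noise scale, $n$ the number of samples, $2^{-\lambda}$ the statistical error, and $\psi=\lambda+\log n$. We determine how far the communication can be reduced when the servers are semi-honest and random oblivious transfers (OTs) of strings are free.

Our protocol produces additive shares of $n$ samples, modulo any $q$, with $O(n)+\mathrm{poly}(\lambda)$ bits. The constants depend on neither $\sigma$ nor $q$. Conversely, once $q/\sigma$ and $\lambda$ exceed an absolute constant, every statistically secure protocol sends $\Omega(n)$ bits, however many OTs it uses and however long they are. If also $n\ge\mathrm{poly}(\lambda)$ and $\lambda\ge\log(\sigma\log q)+O(1)$, releasing a shared vector with noise costs $n\log q+\Theta(n)$ bits.

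## KEYWORDS

Differential Privacy; Oblivious Transfer; Communication Complexity; Share Conversion

## 1 INTRODUCTION

Two non-colluding servers can replace the trusted curator of differential privacy. They hold shares of an aggregate, add noise that neither of them knows, and reveal the sum. Wei, Yu, Fan, Chen and Wang [1] do this for discrete Gaussian noise with a rejection sampling circuit whose acceptance bits are opened.

Random OTs can be generated with very little interaction [2]. It is therefore natural to treat them as free and ask how much communication remains. Evaluating a circuit costs a few bits per AND gate, and the usual conversion of its output to shares modulo $q$ costs $O(\log q)$ more. We show that both costs can be avoided. All our results concern semi-honest servers, statistical security and $\sigma\ge1$.

- **Construction (Theorems 5.1 and 6.1).** Shares of $n$ samples cost $O(n)+\mathrm{poly}(\lambda)$ bits, for every $\sigma$ and $q$. So does converting $n$ Boolean-shared bits to shares modulo $q$ (Corollary 4.5).
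- **Matching lower bound (Theorem 7.1).** If $q/\sigma$ and $\lambda$ exceed an absolute constant, both tasks need $\Omega(n)$ bits, with no restriction on the OTs.
- **Noisy release (Theorem 7.2).** If moreover $\lambda\ge\log(\sigma\log q)+O(1)$ and $n\ge\mathrm{poly}(\lambda)$, the whole release step costs $n\log q+\Theta(n)$ bits. Releasing without noise costs $n\log q$.
- **Long strings are necessary (Theorem 7.3).** With OTs of at most $L$ bits, each sample costs $\Omega(\min\{\lambda,\log(q/\sigma)\}/L)-O(1)$ bits. Hence no Boolean circuit evaluated from bit OTs can match the construction.

The results are asymptotic. The additive $\mathrm{poly}(\lambda)$ term is large, and we do not obtain the fully malicious security of [1, Section 4.7].

Sections 2 and 3 give the background and the model. Section 4 builds the protocol, and Sections 5 and 6 analyze it. Section 7 contains the lower bounds, Section 8 reviews related work, and Section 9 concludes.

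## 2 PRELIMINARY

### 2.1 Sharing and Oblivious Transfer

We call the auxiliary server Alice and the target server Bob. A *sharing* of $x$ in an abelian group gives $x_A$ to Alice and $x_B$ to Bob, with $x=x_B-x_A$. A sharing over $\mathbb Z_2^d$ is *Boolean*.

In a *random OT*, the sender gets uniform strings $m_0,m_1$. The receiver gets a uniform bit $c$ and the string $m_c$. The receiver can change its choice to any bit $e$ by sending $c\oplus e$, which tells the sender whether to swap the labels [3]. If it announces $c$ instead, the servers obtain a common random string.

A protocol step is *masked* if, for each server, the OT data and messages seen in that step have a fixed distribution, whatever happened before. We use two standard masked steps:

- evaluating a $k$-gate circuit on Boolean shares, with $O(k)$ bits [4];
- converting a shared bit to a sharing modulo $2^s$, with $O(s)$ bits [5].

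### 2.2 Discrete Gaussian and Entropy

The distribution $\mathcal N=\mathcal N_{\mathbb Z}(\sigma)$ gives each $y\in\mathbb Z$ mass proportional to $\rho(y)=e^{-y^2/(2\sigma^2)}$. Its variance is at most $\sigma^2$, and $\sum_y\rho(y)\ge\sqrt{2\pi}\sigma$ [6]. For $\sigma\ge1$, an interval of length $\sigma$ therefore has mass at most $4/5$.

Logarithms are binary, SD is statistical distance, and $\mathrm D$ is relative entropy. We use continuity of conditional entropy [7]: changing the law of $(X,W)$ by SD $\delta$ changes $H(X\mid W)$ by $O(\delta\log|\mathcal X|+\sqrt\delta)$, where $\mathcal X$ is the alphabet of $X$.

## 3 THE COMMUNICATION COST OF NOISE

### 3.1 System Model

The servers receive any finite number of independent random OTs, of any lengths and in both directions. They may use private coins, and they follow the protocol. The cost is the worst-case number of bits exchanged.

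**Definition 3.1.** A *$\delta$-secure sampler* gives Alice $A\in\mathbb Z_q^n$ and Bob $B\in\mathbb Z_q^n$. For each server, the pair (view, $B-A$) must be within SD $\delta$ of a pair $(W,Y^*)$ in which $Y^*\sim\mathcal N^n\bmod q$ is independent of $W$.

Adding a common random vector makes the shares uniform, if this is wanted.

**Definition 3.2.** A *$\delta$-secure release* takes a sharing of $t\in\mathbb Z_q^n$ and gives Bob an output. For all inputs and each server, the pair (view, Bob's output) must be within SD $\delta$ of (simulated view, $t+Y^*$). The simulator gets that server's input, and Bob's simulator also gets $t+Y^*$.

A release is the last step of the pipeline in [1, Section 2.3].

### 3.2 Existing Solutions

Table 1 compares amortized costs in this model. Circuits are charged a constant per AND gate, plus the conversion of their output.

**Table 1: Bits per sample for shares modulo $q$.**

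| Method | Communication |
|---|---|
| Wei et al. [1] | $O(\psi\log(\psi\sigma)+\log q)$ |
| [1] with the coins of [8], as in [9] | $O(\log^2(\psi\sigma)+\log q)$ |
| Any protocol from bit OTs (Theorem 7.3) | $\Omega(\min\{\lambda,\log(q/\sigma)\})-O(1)$ |
| This work | $O(1)$ |

## 4 OUR METHOD

### 4.1 Overview

We use rejection sampling with public acceptance bits, as in [1]. Each server holds its own low-order digits of a proposal, and only a few leading digits are usually needed to decide acceptance. Similarly, when a small integer is shared, a carry usually travels only a few positions.

Both kinds of exception are rare, but their locations must stay secret. Our main tool evaluates a circuit at rare hidden locations, at a cost per location that does not grow with the circuit.

From now on $\psi=\lceil\lambda+\log n\rceil$, and we round $\lambda$ up to a large constant if necessary. Let $s_{\max}$ be the power of two in $[8\psi,16\psi)$. The number of trials $m$ is the least multiple of $s_{\max}^2$ that is at least $26n+500\psi$.

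The *stages* are $s=2,4,\dots,s_{\max}$. A *block* at stage $s$ consists of $s^2$ consecutive trials, so it is the union of four blocks of the previous stage.

### 4.2 Writing to a Hidden Position

Let $G=\mathbb Z_{2^s}^d$, and let $e=e_A\oplus e_B$ be a shared bit. The step **Product** takes one OT over $G$, in either direction. The receiver sets its choice to its share of $e$. Alice keeps $m_{e_A}$ and Bob keeps $m_{e_B}$. This is a sharing of
$$e\cdot u,\qquad u=m_{1-e_A}-m_{e_A}.$$
The value $u$ is uniform and independent of the receiver's data. The step is masked and costs one bit, regardless of $G$.

**Lemma 4.1.** *Given a sharing of $v\in G$ and shared bits $e_1,\dots,e_N$, at most one of which is 1, a masked step computes sharings of all $e_iv$ with $O(s(N+d))$ bits.*

*Proof:* Add a dummy bit $e_0=1\oplus e_1\oplus\dots\oplus e_N$, so that exactly one bit $e_{i^*}$ is 1. For each $i$, run Product in both directions and add the results. This shares $e_iu_i$, where $u_i$ is the sum of two uniform elements, one unknown to each server.

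Open $\beta=v-\sum_ie_iu_i=v-u_{i^*}$. For either server, $\beta$ is uniform given everything it has seen and the entire state before the step. Convert each $e_i$ to a sharing modulo $2^s$. Then $e_iv=e_iu_i+e_i\beta$ is computed locally. ∎

### 4.3 Evaluating a Circuit on Sparse Input

**Lemma 4.2.** *Let $F$ be a Boolean circuit with $F(0)=0$ and at most $k\ge4$ inputs, gates and outputs. Read its output as a vector over $\mathbb Z_{2^s}$. The servers hold Boolean sharings of $M$ cells $(f_i,x_i)$, where $x_i=0$ whenever the flag $f_i$ is 0. Suppose the flags are independent, with $\Pr[f_i=1]\le k^{-4}$.*

*Then masked steps compute sharings of all $F(x_i)$ with $O(sM)+\mathrm{poly}(k,s,\psi)$ bits. The result is wrong with probability at most $M2^{-6\psi}$.*

*Proof:* A *pass* over a group of cells does the following.

1. Compute shared bits $e_i=f_i\wedge[\text{the group has exactly one flag}]$.
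2. Compute $X=\bigoplus_ix_i$ locally, evaluate $F(X)$, and convert the result to shares modulo $2^s$.
3. Obtain all $e_iX$ and $e_iF(X)$ by Lemma 4.1.
4. Add $e_iF(X)$ to the output of cell $i$, which starts at zero. Replace $(f_i,x_i)$ by $(f_i\oplus e_i,\;x_i\oplus e_iX)$.

If the group has exactly one flag, the pass evaluates and clears that cell. Otherwise it changes no shared value.

We will merge cells, applying $F$ to each constituent of a merged cell. A pass over $N$ cells, each made of $w$ original cells, costs $O(s(N+kw))$ bits.

*First phase.* Set
$$N_0=k,\quad N_{l+1}=\lfloor N_l^{3/2}\rfloor,\qquad w_0=1,\quad w_{l+1}=w_lN_l.$$
At level $l$, split the cells into consecutive groups of $N_l$ and pass over each group. Then merge each group into one cell, whose flag is the OR of its remaining flags.

The flags stay independent. By induction, a level-$l$ flag is 1 with probability at most $N_l^{-4}$. Indeed, a merged cell is flagged only if its group had at least two flags, which has probability at most $N_l^2N_l^{-8}\le N_{l+1}^{-4}$.

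Level $l$ costs $O(sM(1/w_l+k/N_l))$. Since $w_l\ge2^l$ and $N_l\ge2^lk$, these costs sum to $O(sM)$.

Stop at the first level where both $N=N_l$ and $w=w_l$ are at least $(k\psi)^{10}$. Both are $\mathrm{poly}(k,\psi)$, because $N_{j+1}\ge N_j^{5/4}$ gives $N_{l-1}\le w_l\le N_l^4$.

*Second phase.* Split the cells into windows of $N$. A window has more than $\psi$ flags with probability at most $(N\cdot N^{-4})^\psi\le2^{-6\psi}$.

Let $P=\psi^2\lceil\log N\rceil$. For each of the first $P$ primes $p$, pass over every residue class modulo $p$ in every window. If a window has at most $\psi$ flags, their positions have at most $\psi^2/2$ pairwise differences, each with at most $\log N$ prime factors. Some $p$ divides none of these differences, and its passes clear the window.

Since $p=O(P^2)$, this phase costs $O(s(P/w+P^3k/N))=O(s)$ per original cell. Padding $M$ with zero cells to a multiple of $wN$ accounts for the additive term. ∎

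Call a Boolean-shared array *sparse at stage $s$* if its blocks carry independent shared flags, each equal to 1 with probability $O(s^32^{-s/2})$, and unflagged blocks are zero. At stage 2, all flags may be 1.

**Corollary 4.3.** *A circuit of size $s^{O(1)}$ with $F(0)=0$ can be applied to every block of an array that is sparse at stage $s$. The outputs may be shared modulo 2 or modulo $2^s$. The steps are masked, cost $O(m/s)+\mathrm{poly}(\psi)$ bits, and fail with probability at most $m2^{-6\psi}$.*

*Proof:* Above an absolute constant value of $s$, Lemma 4.2 applies with $M=m/s^2$. Below it, evaluate the circuit on each block directly. ∎

### 4.4 Converting to Integer Shares

**Lemma 4.4.** *Let $y_1,\dots,y_m$ be independent integers with $|y_i|\le s$, given in two's complement as an array that is sparse at stage $s$. Masked steps compute sharings of all $y_i$ over $\mathbb Z$ with $O(m/s)+\mathrm{poly}(\psi)$ bits. They fail with probability at most $m\,\mathrm{poly}(\psi)2^{-6\psi}$.*

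*Proof:* Run the following two steps for $s'=s,2s,\dots,s_{\max}$.

*Share a digit.* Use Corollary 4.3 to share every current value $y$ modulo $2^{s'}$. Add a common random string to both shares, at one bit per block. Call the resulting shares $\alpha,\beta\in[0,2^{s'})$. The values $\alpha$ are uniform and independent of each other and of the past. We have
$$y=(\beta-\alpha)+2^{s'}y',\qquad y'=\lfloor(\alpha+y)/2^{s'}\rfloor .$$

*Compute the carry.* To compute $y'$, we must present $\alpha$ as a sparse array. Consider a block with flag $f=f_A\oplus f_B$. Each server takes a zero register with two slots. Alice writes the block's values $\alpha$ in slot $f_A$, and Bob writes its values $\beta$ in slot $f_B$. Treat the two registers as Boolean shares.

If $f=0$, then $y=0$, $\alpha=\beta$ and $f_A=f_B$, so the shared value is zero. If $f=1$, slot $f_A$ of the shared value contains $\alpha$. Append the shared bit $f\wedge f_A$ and the values $y$. Corollary 4.3 now computes every $y'$, and one bit per block saying whether some $y'$ is nonzero. ORs of four such bits are the next flags, and $y'$ replaces $y$.

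Given $y$, the carry has absolute value at most 1 and is nonzero with probability $|y|2^{-s'}\le s'2^{-s'}$. The carries are independent. So the new array is sparse at stage $2s'$, and the final carries all vanish except with probability $ms_{\max}2^{-8\psi}$.

Alice outputs $\sum_{s'}2^{s'-s}\alpha^{(s')}$ and Bob outputs $\sum_{s'}2^{s'-s}\beta^{(s')}$. Their difference telescopes to the original $y$. The costs $O(m/s')$ sum to $O(m/s)$. ∎

Taking $s=2$, padding with zeros and reducing modulo $q$ gives the following.

**Corollary 4.5.** *Any $n$ Boolean-shared bits can be converted to sharings modulo any $q$ by masked steps, with error $2^{-\lambda}$ and $O(n)+\mathrm{poly}(\lambda)$ bits.*

### 4.5 Sampling the Acceptance Bit

Let $\Delta$ be the power of two with $\Delta\le\sigma<2\Delta$, and put $\theta=\Delta^2/(2\sigma^2)\in(1/8,1/2]$. A *trial* consists of these independent values:

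- uniform integers $a,b\in[0,\Delta)$, held by Alice and Bob respectively;
- a hidden integer $g\ge0$ with $\Pr[g=j]=2^{-j-1}$, and a hidden fair bit that selects $z=g$ or $z=-g-1$;
- a hidden uniform real $\tau\in[0,1)$.

We generate $z$ from a random tape. Its first bit makes the selection, and $g$ counts the zeros that follow.

The proposal is $Y=\Delta z+b-a$. With $x=Y/\Delta$, we accept if
$$\tau<\phi:=2^{g-3}e^{-\theta x^2}.$$
Since $g\le|x|+1$, we have $\phi\le2^{|x|-2}e^{-x^2/8}<1$.

**Lemma 4.6.** *A trial accepts with probability at least $1/13$. Conditioned on acceptance and on $a$, the proposal has law $\mathcal N$. The same holds with $b$ in place of $a$.*

*Proof:* For fixed $a$, the map $(z,b)\mapsto Y$ is a bijection onto $\mathbb Z$. Hence
$$\Pr[Y=y,\ \text{accept}\mid a]=\frac{2^{-g-2}}{\Delta}\cdot2^{g-3}\rho(y)=\frac{\rho(y)}{32\Delta}.$$
The sum over $y$ is at least $\sqrt{2\pi}/32>1/13$. The argument for $b$ is identical. ∎

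**Lemma 4.7.** *There is a circuit $D_s$ of size $s^{O(1)}$ that reads the first $s$ bits of the tape, of $\tau$, of $a/\Delta$ and of $b/\Delta$. With probability $O(2^{-s})$ it reports "pending". Otherwise it returns the correct acceptance bit and the value $z$, and then $|z|\le s$.*

*Proof:* The tape prefix determines $z$ except with probability $2^{1-s}$. For fixed $z$,
$$|\partial\phi/\partial x|\le2^{|x|-2}|x|e^{-x^2/8}=O(1).$$
So the prefixes determine $\phi$ to within $O(2^{-s})$. Hardwire $s^{O(1)}$ bits of $\theta$ and use a Taylor series to compute $\tilde\phi$ with $|\tilde\phi-\phi|\le C2^{-s}$, for an absolute constant $C$.

Answer when the prefix of $\tau$ differs from $\tilde\phi$ by more than $(C+1)2^{-s}$. Such an answer is correct. In the remaining case $|\tau-\phi|\le(2C+2)2^{-s}$, which has probability $O(2^{-s})$. ∎

### 4.6 Sampling the Discrete Gaussian

For every block and stage, reserve Boolean string OTs. Alice *defines* the new digits of her values $a$ to be $m_0\oplus m_1$ in an OT where she is the sender. Bob defines the digits of $b$ in the same way. New hidden bits are the XOR of two such differences, one from each direction. Digits beyond position $s_{\max}$ come from further sender strings and are never read.

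With these definitions, Product applied to a block's flag shares the new digits if the flag is 1, and shares zero otherwise.

**Algorithm 1: Sharing $n$ discrete Gaussian samples.**

1. Mark all $m$ trials as pending and flag all blocks.
2. For $s=2,4,\dots,s_{\max}$:
   - Use Product to extend the prefixes in flagged blocks to length $s$.
   - Use Corollary 4.3 to run $D_s$ on the pending trials. A newly decided trial outputs its acceptance bit and $z^{(s)}=z$, and its state is set to zero. Every other trial outputs zeros. Each block also outputs whether it still has a pending trial.
   - Convert the array $z^{(s)}$ to integer shares by Lemma 4.4, using the current flags.
   - Form the next flags as ORs of four block outputs.
3. Add the outputs over all stages. This gives shares $(z_A,z_B)$ of each $z$ and shares of each acceptance bit.
4. Open the acceptance bits. For the first $n$ accepted trials, Alice outputs $\Delta z_A+a$ and Bob outputs $\Delta z_B+b$, modulo $q$. If fewer than $n$ trials accept, they output zeros.

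By Lemma 4.7, blocks at stage $s$ are flagged independently with probability $O(s^22^{-s/2})$. All the arrays are therefore sparse, as required.

## 5 PRIVACY

**Theorem 5.1.** *For all $n$, $q$, $\lambda$ and $\sigma\ge1$, Algorithm 1 is a $2^{-\lambda}$-secure sampler. One more message of $\lceil n\log q\rceil$ bits makes it a $2^{-\lambda}$-secure release.*

*Proof:* An execution fails if a subroutine errs, a trial stays pending, or fewer than $n$ trials accept. The last event has probability at most $e^{-m/104}\le2^{-6\psi}$ by Chernoff's bound. Up to the first error, every array equals its error-free version, to which the lemmas apply. The total failure probability is thus at most $m\,\mathrm{poly}(\psi)2^{-6\psi}\le2^{-\lambda}$.

Call the reserved differences $m_0\oplus m_1$ their sender's *coins*, and fix the coins of both servers. In a reserved OT, the sender's $m_0$, the receiver's pair and the transmitted bit are still uniform. Every other step before Step 4 is masked.

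Before Step 4, Alice's view therefore consists of her coins and data independent of all coins. Her coins determine the values $a$. They are independent of the values $b$ and of the hidden bits.

Append the true acceptance bits to this view. By Lemma 4.6, the accepted proposals are then conditionally independent with law $\mathcal N$. If there are too few, complete them with fresh samples. This defines a pair $(W,Y^*)$ as in Definition 3.1, and it equals the real pair unless the execution fails. Bob's case is symmetric.

For a release, Alice sends $t_A+A$, and Bob subtracts it from $t_B+B$. Alice receives nothing new. Bob's simulator computes the extra message from his input, his simulated share and his output. ∎

The servers use no randomness other than the OTs. Given correctly generated OTs, there is no random input for them to poison.

## 6 COMPLEXITY

**Theorem 6.1.** *Algorithm 1 sends $O(n)+\mathrm{poly}(\lambda)$ bits, with constants independent of $\sigma$ and $q$. It needs only OT strings of length $\mathrm{poly}(\psi)$. Given the digits of $\theta$, it runs in time $\mathrm{poly}(n,\lambda,\log\sigma,\log q)$.*

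*Proof:* At stage $s$, the Products and ORs cost $O(m/s^2)$ bits. Corollary 4.3 and Lemma 4.4 cost $O(m/s)+\mathrm{poly}(\psi)$. Step 4 costs $2m$. The total is $O(m)+\mathrm{poly}(\psi)=O(n)+\mathrm{poly}(\lambda)$. All merged cells have size $\mathrm{poly}(\psi)$ and undergo $\mathrm{poly}(\psi)$ passes, which gives the other claims. ∎

## 7 LOWER BOUNDS

Let $U$ and $V$ be the OT data of Alice and Bob, and let $T$ be the transcript. Put $\iota=I(T;U,V)$. The communication is at least $H(T)\ge\iota$.

Each message depends only on its sender's view. So, given $(U,V,T)$, the private coins of the two servers are independent. The law of Alice's coins depends only on $(U,T)$, and that of Bob's only on $(V,T)$. The same holds for their outputs.

### 7.1 Sampling

**Theorem 7.1.** *There are absolute constants $\gamma,\delta_0,C_0>0$ such that, if $q\ge C_0\sigma$, every $\delta_0$-secure sampler has $\iota\ge\gamma n$. This remains true if $\mathcal N$ is replaced by any symmetric integer distribution with $\mathbb E|Y|\le\sigma$ and $\Pr[|Y|\ge\sigma/2]\ge1/5$.*

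Section 2.2 shows that $\mathcal N$ meets these conditions. So does a random sign. Boolean sharings of random bits are free, so the linear term in Corollary 4.5 is also optimal for $q\ge C_0$.

The proof resamples the two servers' data in turn. The shares move slowly, because each step adds only small noise. The OT strings are quickly forgotten, except for a small fraction that both servers know. That fraction must then locate the shares approximately, and an approximate location reveals information about the noise.

*Proof:* Let the error be $\delta\le\delta_0$. Fix an integer $r\ge3$, and put $R=2r-1$ and $\varepsilon=2^{2-r}$. Implied constants do not depend on $r$.

**Step 1: two walks.** Start from a real execution, with $(W_0,W_1,X_0,X_1)=(U,V,A,B)$. For $1\le k<R$, draw $W_{k+1}$ from the law of the other server's OT data given $(W_k,T)$. Draw $X_{k+1}$ from the law of that server's output given $(W_{k+1},T)$. In this *real walk*, every consecutive pair is distributed as in a real execution.

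The *free walk* $\mu$ resamples the OT data in the same way, without conditioning on $T$. By the chain rule,
$$\mathbb E_T\,\mathrm D\big(\mathrm{law}(W_0,\dots,W_R\mid T)\,\big\|\,\mu\big)=\iota+\sum_{k=1}^{R-1}I(T;W_{k+1}\mid W_k)\le R\iota.\tag{1}$$

Along the walk, OT number $j$ has choice bits $c_j^{(1)},\dots,c_j^{(r)}$. Let
$$S=\{j:c_j^{(2)}=\dots=c_j^{(r)}\}.$$
Let $\Gamma$ consist of $S$ and, for each $j\in S$, the receiver's pair for OT $j$ in the original execution.

Under $\mu$, the OTs evolve independently and all choice bits are independent and uniform. So $S$ is independent of $(U,V)$ and contains each index independently with probability $\varepsilon$. Call this law $\mu_S$.

Under $\mu$, the endpoints $W_0$ and $W_R$ are also independent given $\Gamma$. For $j\in S$, the revealed pair separates them by the Markov property. For $j\notin S$, we have $c_j^{(i+1)}\ne c_j^{(i)}$ for some $i\ge2$. At that point the receiver gets a freshly drawn string, and from then on OT $j$ is independent of its original data.

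Conditional mutual information is at most the divergence from any conditionally independent law. Thus (1) gives, in the real walk,
$$I(X_0;X_R\mid\Gamma,T)\le I(W_0;W_R\mid\Gamma,T)\le R\iota.\tag{2}$$
Also, $S$ is independent of $(A,B)$ given $(U,V,T)$. By (1) and convexity, every function $J$ of $(U,V,T,A,B)$ satisfies
$$\mathbb E\,\mathrm D(\mathrm{law}(S\mid J)\,\|\,\mu_S)\le R\iota.\tag{3}$$

**Step 2: $\Gamma$ says little about the noise.** Represent $y_i=B_i-A_i$ in $(-q/2,q/2]$. Let $\xi_i$ be its sign, taken to be 0 at $0$ and at $q/2$. We claim that
$$I(\xi;\Gamma\mid V,T,B)=O(R\iota+\varepsilon n).\tag{4}$$

Let $C=(C_j)$ be Alice's original choice bits, and let $\Omega=(V,T,B,\xi)$. Sums over $j$ range over the OTs where Alice is the receiver. Write $h$ for binary entropy, and define
$$p_j=\Pr[C_j=1\mid C_{<j},S,\Omega],\qquad \bar p_j=\Pr[C_j=1\mid C_{<j},\Omega].$$

Bob already knows his own received pairs and all the strings he sent. Given $V$, the variable $\Gamma$ is therefore equivalent to $(S,C_S)$. Compare the law of $(S,C_S)$ given $\Omega$ with its law under $\mu$. The chain rule, (3), and the fact that conditioning reduces entropy give
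$$I(\xi;\Gamma\mid V,T,B)\le R\iota+\mathbb E\sum_{j\in S}(1-h(p_j)).$$
With $v_j=(2\bar p_j-1)^2\in[0,1]$, we have
$$1-h(p_j)\le(2p_j-1)^2\le8(p_j-\bar p_j)^2+2v_j.$$

For the first term, Pinsker's inequality and (3) give
$$2\sum_j\mathbb E(p_j-\bar p_j)^2\le I(C;S\mid\Omega)\le R\iota.$$

For the second term, $C$ is uniform and independent of $V$, and it is independent of $B$ given $(V,T)$. Pinsker's inequality gives
$$\sum_j\mathbb Ev_j\le2I(C;\Omega)\le2(\iota+n\log3).$$
Now condition on $(C,\Omega)$, which fixes every $v_j$. Apply the variational inequality $\mathbb E_PF\le\mathrm D(P\|Q)+\log\mathbb E_Q2^F$ with $Q=\mu_S$. Using (3) and $2^v\le1+v$ on $[0,1]$,
$$\mathbb E\sum_{j\in S}v_j\le R\iota+\mathbb E\sum_j\log(1+\varepsilon v_j)\le R\iota+4\varepsilon(\iota+2n).$$
This proves (4). The symmetric argument proves it with $(U,T,A)$ in place of $(V,T,B)$.

**Step 3: an approximate location.** Draw $Z$ from the law of $X_R$ given $(X_0,\Gamma,T)$, independently of everything else. Then $(A,Z)$ has the law of $(X_0,X_R)$. By (2),
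$$I(Z;U,V,A,B\mid\Gamma,T)=I(Z;A\mid\Gamma,T)\le R\iota.$$
With (4), this gives $I(\xi;Z\mid V,T,B)=O(R\iota+\varepsilon n)$.

Let $H^*$ be the entropy of the sign of one ideal sample. Security and continuity give
$$H(\xi\mid V,T,B)\ge nH^*-O(n\sqrt\delta),\qquad H(\xi_i)\le H^*+O(\sqrt\delta).$$
Put $\eta=\sqrt\delta+\varepsilon+R\iota/n$. Then
$$\sum_iI(\xi_i;B_i-Z_i)\le\sum_iH(\xi_i)-H(\xi\mid V,T,B,Z)=O(\eta n),$$
and likewise for $A_i-Z_i$.

We have $|\mathbb E\xi_i|\le2\delta$ by symmetry of the noise. Pinsker's inequality and concavity therefore show that every $\chi:\mathbb Z_q\to[-1,1]$ satisfies
$$\frac1n\sum_i\mathbb E\big[\xi_i\big(\chi(B_i-Z_i)-\chi(A_i-Z_i)\big)\big]=O(\sqrt\eta).\tag{5}$$

**Step 4: a test function.** Let $M=20(R+1)^2$ and assume $q\ge4M\sigma$. Set $\chi(x)=x/(M\sigma)$ on $[-M\sigma,M\sigma]$, and let $\chi$ fall linearly from 1 to $-1$ around the rest of the circle. Its slope is at least $-4/q$. So the random variable inside the expectation in (5) is always at least $-\min\{2,4|y_i|/q\}$. This lower bound has mean at least $-4\sigma/q-2\delta$.

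The variable $A_i-Z_i$ is distributed as a sum of $R$ increments, each within SD $\delta$ of one noise sample. Apply Markov's inequality to each increment and to $y_i$, at threshold $20(R+1)\sigma$. Except with probability $1/20+(R+1)\delta$, we get
$$|A_i-Z_i|+|y_i|\le M\sigma.$$
Also, $|y_i|\ge\sigma/2$ with probability at least $1/5-2\sigma/q-\delta$. When both events hold, the random variable equals $|y_i|/(M\sigma)\ge1/(2M)$.

If $\sigma/q$ and $\delta$ are small enough in terms of $r$, the left side of (5) is therefore at least $1/(40M)$. Hence $\eta\ge\kappa r^{-4}$ for an absolute constant $\kappa>0$.

Choose $r$ so that $\varepsilon\le\kappa r^{-4}/3$. Then choose $C_0$ and $\delta_0$ to meet the smallness conditions, with $\sqrt{\delta_0}\le\kappa r^{-4}/3$. It follows that $\iota\ge\kappa n/(3Rr^4)$. ∎

### 7.2 Release

The next bound covers all release protocols, including those that never form shares of the noise.

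**Theorem 7.2.** *There are absolute constants $C_1,\delta_1>0$ such that, if $q\ge C_1\sigma$ and $\delta\le\delta_1/(\sigma\log q)$, every $\delta$-secure release sends at least $n\log q+\gamma n/2$ bits.*

The proof is in Appendix A. Theorems 5.1 and 6.1 give the upper bound $n\log q+O(n)+\mathrm{poly}(\lambda)$.

### 7.3 Short Strings

**Theorem 7.3.** *Let $q\ge\sigma$ and $\ell=\min\{\lambda,\log(q/\sigma)\}$. If all OT strings have at most $L$ bits, every $2^{-\lambda}$-secure sampler has $\iota\ge\Omega(n\ell/L)-O(n)$.*

The proof is in Appendix B.

## 8 RELATED WORK

Champion, shelat and Ullman [8] amortize the sampling of biased coins. Fu and Wang combine these coins with the sampler of [1] in [9], and reduce the round count of bitwise samplers in [10]. Other recent samplers use lookup tables [11, 12, 13]. To our knowledge, none of these achieves amortized communication independent of the modulus, the scale and the error. Fully homomorphic encryption allows sublinear communication with computational security, a setting that our lower bounds do not cover.

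Several parts of our construction adapt known ideas. Deciding acceptance from a prefix is lazy sampling [14, 15], which Wei et al. set aside because a circuit must execute every branch. Lemma 4.1 is an information-theoretic form of the correction word in distributed point functions [16, 17]. Isolating and subtracting entries is familiar from sparse recovery [18]. The rarity of long carries underlies local truncation in SecureML [19]. Our contribution is to correct all such rare events at constant total cost per sample.

The closest lower bounds are those of Ishai, Kelkar, Narayanan and Zafar [20], who study the communication needed to convert OTs into other correlations. We know of no earlier bound for sharing small noise that is uniform in the number and the length of the OTs. Alternating resampling underlies the spectral analysis of non-interactive reductions [21]. The view of $\Gamma$ as nearly common information follows Prabhakaran and Prabhakaran [22]. The leading term of Theorem 7.2 follows the input-length argument of Ishai et al. [23].

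## 9 CONCLUSION

For two semi-honest servers with free random string OTs, discrete Gaussian noise costs $\Theta(1)$ bits per sample in large batches, provided $q/\sigma$ and $\lambda$ exceed a constant. Our protocol gets there by using long OT strings, and Theorem 7.3 shows that this is unavoidable. It remains open whether the same rate is possible with malicious security, or with many servers of which all but one may collude.

## REFERENCES

[1] C. Wei, R. Yu, Y. Fan, W. Chen, T. Wang. Securely sampling discrete Gaussian noise for multi-party differential privacy. CCS 2023.

[2] E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl, P. Scholl. Efficient pseudorandom correlation generators: Silent OT extension and more. CRYPTO 2019.

[3] D. Beaver. Precomputing oblivious transfer. CRYPTO 1995.

[4] O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. STOC 1987.

[5] D. Demmler, T. Schneider, M. Zohner. ABY: A framework for efficient mixed-protocol secure two-party computation. NDSS 2015.

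[6] C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS 2020.

[7] A. Winter. Tight uniform continuity bounds for quantum entropies. Commun. Math. Phys., 2016.

[8] J. Champion, a. shelat, J. Ullman. Securely sampling biased coins with applications to differential privacy. CCS 2019.

[9] Y. Fu, T. Wang. Benchmarking secure sampling protocols for differential privacy. CCS 2024.

[10] Y. Fu, T. Wang. Revisiting continuous noise sampling for multi-party differential privacy. arXiv:2608.27766, 2026.

[11] M. Kii, A. Ichikawa, T. Miura. Lightweight two-party secure sampling protocol for differential privacy. PoPETs 2025.

[12] F. Meisingseth, C. Rechberger, F. Schmid. Accelerating multiparty noise generation using lookups. IACR ePrint, 2025.

[13] O. Franzese et al. Secure noise sampling for differentially private collaborative learning. IACR ePrint 2025/1025.

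[14] L. Ducas, P. Nguyen. Faster Gaussian lattice sampling using lazy floating-point arithmetic. ASIACRYPT 2012.

[15] C. Karney. Sampling exactly from the normal distribution. ACM TOMS, 2016.

[16] E. Boyle, N. Gilboa, Y. Ishai. Function secret sharing: Improvements and extensions. CCS 2016.

[17] J. Doerner, a. shelat. Scaling ORAM for secure computation. CCS 2017.

[18] M. Goodrich, M. Mitzenmacher. Invertible Bloom lookup tables. Allerton 2011.

[19] P. Mohassel, Y. Zhang. SecureML: A system for scalable privacy-preserving machine learning. IEEE S&P 2017.

[20] Y. Ishai, M. Kelkar, V. Narayanan, L. Zafar. One-message secure reductions: On the cost of converting correlations. CRYPTO 2023.

[21] P. Agarwal, V. Narayanan, S. Pathak, M. Prabhakaran, V. Prabhakaran, M. A. Rehan. Secure non-interactive reduction and spectral analysis of correlations. EUROCRYPT 2022.

[22] V. Prabhakaran, M. Prabhakaran. Assisted common information with an application to secure two-party sampling. IEEE Trans. Inf. Theory, 2014.

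[23] Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, A. Paskin-Cherniavsky. On the power of correlated randomness in secure computation. TCC 2013.

[24] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. Ann. Appl. Probab., 1996.

[25] B. A. Rogozin. An estimate for concentration functions. Theory Probab. Appl., 1961.

## A PROOF OF THEOREM 7.2

Give Bob the share 0 and Alice the share $-t$, where $t$ is uniform and chosen with her private coins. Let $A=t$, and let $B$ be Bob's output. Since $t+Y^*$ is independent of $Y^*$, this is a $\delta$-secure sampler. Theorem 7.1 gives $\iota\ge\gamma n$, so
$$H(T)=\iota+H(T\mid U,V)\ge\gamma n+I(t;T\mid U,V)\ge\gamma n+n\log q-H(t\mid U,T).$$
It remains to show that $(U,T)$ nearly determines $t$.

Distinct shifts of $\mathcal N\bmod q$ are at SD $\Omega(1/\sigma)$. To see this, take a shift $d$ with $1\le|d|\le q/2$, and set $k=\lceil q/(20\sigma|d|)\rceil$. For $q\ge10\sigma$,
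$$k/q\le\frac1{10\sigma},\qquad \frac1{20\sigma}\le\frac{k|d|}q\le\frac12.$$
The variance bound gives $\mathbb Ee^{2\pi ikY/q}\ge1-2\pi^2/100>1/2$. The shift multiplies this expectation by $e^{2\pi ikd/q}$, and so changes it by $\Omega(1/\sigma)$.

Given $(U,T)$, the output $B$ is independent of Alice's coins. By security, its conditional law is within expected SD $2\delta$ of $t+\mathcal N^n$. Choosing the nearest shift therefore recovers $t$ with error probability $p=O(\sigma\delta)$.

Fano's inequality gives $H(t\mid U,T)\le h(p)+pn\log q$. This is at most $\gamma n/2$ when $\delta_1$ is small enough. ∎

## B PROOF OF THEOREM 7.3

We first show that every random variable $J$ jointly distributed with $(U,V)$ satisfies
$$I(J;U,V)\le O(L)\,\big(I(J;U\mid V)+I(J;V\mid U)\big).\tag{6}$$

One OT is uniform on at most $2^{2L+1}$ points. For $f\ge0$ on this space, write $\mathrm{Ent}f=\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$. By [24, Theorem A.1], a uniform measure on $K$ points satisfies $\mathrm{Ent}f\le O(\log K)\,\mathrm{Var}\sqrt f$.

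The maximal correlation of an OT is $2^{-1/2}$, because the receiver sees one of two independent strings. Hence
$$(1-2^{-1/2})\,\mathrm{Var}\sqrt f\le\mathbb E\,\mathrm{Var}(\sqrt f\mid U)+\mathbb E\,\mathrm{Var}(\sqrt f\mid V).$$
Apply the standard inequality $\mathrm{Var}\sqrt f\le\mathrm{Ent}f$ to the conditional measures. Taking $f$ to be the density of the OT given $J$ proves (6) for one OT.

For several OTs, apply this to OT $j$ with $J_j=(J,U_{<j},V_{<j})$ and sum over $j$. The left sides add up to $I(J;U,V)$. Independence of the OTs gives $I(J_j;U_j\mid V_j)\le I(J;U_j\mid V,U_{<j})$, and these terms add up to $I(J;U\mid V)$. The other term is symmetric, so (6) follows.

Now let $K=2^{\lfloor\ell/4\rfloor}$. For $x\in[0,q)$ define $Q(x)=\lfloor x/\sigma\rfloor\bmod K$, and apply $Q$ to vectors coordinatewise.

For ideal noise, $B_i$ and $\lfloor Y_i/\sigma\rfloor$ leave $O(1)$ possibilities for $Q(A_i)$, and $\lfloor Y_i/\sigma\rfloor$ has entropy $O(1)$. By continuity,
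$$H(Q(A)\mid B)=O(n).\tag{7}$$

Next, run the real walk of Theorem 7.1 for $2K^2$ steps. Given the past, each increment is within expected SD $2\cdot2^{-\lambda}$ of $\mathcal N^n$. Up to SD $4\cdot2^{-\ell/2}$, the total displacement is therefore independent of $(T,X_0)$, with independent coordinates $G_i$, each a sum of $2K^2$ samples.

The Kolmogorov–Rogozin inequality [25] states that if each of $k$ independent summands gives mass at most $4/5$ to every interval of length $\sigma$, then their sum gives mass $O(k^{-1/2})$ to every such interval. So $H(\lfloor G_i/\sigma\rfloor)\ge\log K-O(1)$.

The variable $\lfloor G_i/(K\sigma)\rfloor$ has entropy $O(1)$, because $\mathbb E|G_i|=O(K\sigma)$. Together with $X_{0,i}$ and $Q((X_{0,i}+G_i)\bmod q)$, it leaves $O(1)$ possibilities for $\lfloor G_i/\sigma\rfloor$. Since $X_{2K^2}$ and $A$ have the same law given $T$, continuity yields
$$H(Q(A)\mid T)\ge H(Q(X_{2K^2})\mid T,X_0)\ge n\log K-O(n).\tag{8}$$

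Finally, apply (6) to $J=(T,Q(A))$. By (7) and (8), its left side is at least
$$I(Q(A);B\mid T)\ge n\log K-O(n).$$
On its right side, $I(J;V\mid U)\le\iota$, and
$$I(J;U\mid V)\le\iota+H(Q(A)\mid V,T)\le\iota+O(n).$$
The last step uses (7) and the independence of $A$ and $B$ given $(V,T)$. Thus $n\log K-O(n)\le O(L)(\iota+n)$, which proves the theorem. ∎
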